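\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[bibliography=common]{apxproof}

\newtheorem{theorem}{Theorem}
\newtheoremrep{lemma}{Lemma}
\newtheoremrep{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\I}{\mathcal{I}}
\newcommand{\Lin}{\mathcal{L}_{\mathit{in}}}
\newcommand{\Lout}{\mathcal{L}_{\mathit{out}}}
\newcommand{\front}{\mathit{front}}
\newcommand{\going}{\mathit{going}}
\newcommand{\lane}{\mathit{lane}}
\newcommand{\intent}{\mathit{intent}}
\newcommand{\move}{\mathit{move}}
\newcommand{\turn}{\mathit{turn}}
\newcommand{\lead}{\mathit{next}}
\newcommand{\GO}{\mathit{GO}}
\newcommand{\go}{\mathtt{go}}
\newcommand{\noop}{\mathtt{noop}}
\newcommand{\kbp}{\mathbf{P}}

\title{A Fixed-Point Analysis of a\\ Knowledge-Based Intersection Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

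\begin{document}
\maketitle

\begin{abstract}
  Vehicles that communicate can often cross an intersection sooner than a
  traffic light would let them. Alpturer, Halpern, and van der Meyden gave a
  knowledge-based program in which a vehicle crosses if a given policy permits
  its move, or if it knows that it conflicts with no crossing vehicle of higher
  priority. Their main theorem assumes a conflict-free policy and a synchronous
  context in which each vehicle knows the current priority order on lanes and
  the moves permitted from its own lane. It states that the program has a
  behaviorally unique implementation, which is safe, is lexicographically
  optimal, lexicographically dominates the protocol that just obeys the policy,
  and is live if the policy is fair. We give a short, self-contained proof under
  the same assumptions. We merge time and priority into a single rank, and show
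  that a vehicle's knowledge test depends only on decisions of smaller rank.
  Existence, uniqueness, and optimality all rest on this one lemma.
\end{abstract}

\section{Introduction}

A vehicle stopped at a red light may have enough information to be sure that it
can cross. If several vehicles act on such information at once, however, each
has to take account of what the others will conclude. Alpturer, Halpern, and van
der Meyden \cite{AHM24} resolve this with a \emph{knowledge-based program}
\cite{FHMV} that we call, as they do, $\kbp$. Vehicles permitted to cross by a
policy $\sigma$, such as a traffic light, have the highest priority. The others
are ordered cyclically by lane, starting from a lane $\lead$ that can change
from round to round. A vehicle at the front of its lane crosses when it knows
that no crossing vehicle of higher priority is in its way.

Suppose that $\sigma$ never permits conflicting moves, that the context is
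synchronous, and that each vehicle knows $\lead$ and the moves that $\sigma$
permits from its lane. The main theorem of \cite{AHM24} (the first proposition
of Section~8 there) says that $\kbp$ then has an implementation, unique up to
its behavior on unreachable states. This implementation avoids collisions, is
lexicographically optimal for the given information exchange, and
lexicographically dominates the protocol that just obeys $\sigma$. If $\sigma$
is fair, it lets every waiting vehicle cross. Nothing further is assumed about
messages or communication failures.

The difficulty is that $\kbp$ is circular. What a vehicle knows depends on the
protocol being run, and the fact that it has to know concerns actions in the
very round being decided. The standard theorem on tests that depend only on the
past \cite[Theorem~7.2.4]{FHMV} therefore does not apply as it stands. The proof
in \cite{AHM24}, the only earlier one that we know of, uses an induction on time
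with an inner pass through the lanes. It does so three times: to define a
protocol, to verify that it implements $\kbp$, and to show uniqueness. It then
proves safety by cases, and optimality by comparing four runs. The
implementation of the program that just obeys $\sigma$ comes from the standard
theorem.

Our proof works with the operator $F$ that sends a protocol $Q$ to the protocol
obtained by evaluating the test of $\kbp$ in the runs of $Q$. We view a protocol
as the set of local states in which it crosses, and rank these states by time
and then by priority. On reachable states, the following hold.
\begin{itemize}
  \item The implementations are the solutions of $Q=F(Q)$.
  \item The safe protocols are the solutions of $Q\subseteq F(Q)$.
  \item The decisions of $F(Q)$ at rank $n$ depend only on those of $Q$ at ranks
        below $n$.
\end{itemize}
By the last fact, $F$ has a unique fixed point $P$. At the first rank where a
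safe protocol $Q$ differs from $P$, we have $Q\subseteq F(Q)=F(P)=P$. So $Q$
holds back a vehicle that $P$ lets through, and cannot dominate $P$. The full
argument needs no induction over lanes and no outside theorem, and it handles
both programs at once. The priority order is that of \cite{AHM24}, the
fixed-point iteration follows \cite{FHMV,FHMV97}, and the description of safe
protocols uses Moses's knowledge of preconditions principle \cite{Moses16}.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:opt} the notion
of optimality. Section~\ref{sec:programs} presents the programs and states the
theorem. Section~\ref{sec:fix} develops the argument, and
Section~\ref{sec:discussion} relates it to earlier work. The proofs are
collected in the appendix.

\section{Knowledge in intersection contexts}\label{sec:model}

There is a possibly infinite set of agents (the vehicles), a set
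$\Lin=\{0,\dots,k-1\}$ of incoming lanes, and a set $\Lout$ of outgoing lanes. A
\emph{move} is an element of $\Lin\times\Lout$. A symmetric relation on moves
specifies which pairs are \emph{compatible}.

An \emph{intersection context} $\gamma$ specifies how agents exchange
information, together with a set of adversaries. An adversary fixes all arrivals
and all communication failures. A global state has a local state for each agent
and an environment state, which records the adversary, the time, the queue in
each incoming lane, and the agents that have left. We use only the following
features of these contexts, all of which are part of the definitions in
\cite[Sections~3--5 and~7]{AHM24}.
\begin{description}
  \item[C1.] At most one agent is at the front of each incoming lane. The local
        state of agent $i$ records whether it is at the front of a lane
        ($\front_i$) and, if so, its intended move
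        $\move_i=(\lane_i,\intent_i)$.
  \item[C2.] The actions are $\go$ and $\noop$, and $\go$ is available only to
        front agents. A front agent that performs $\go$ leaves for good. One
        that performs $\noop$ stays at the front, with the same intended move.
  \item[C3.] The context fixes the set of initial global states. The next global
        state is a function of the current one and the actions performed.
  \item[C4.] The adversary does not change during an execution. The
        \emph{history} at time $m$, which lists the adversary's choices in the
        first $m$ rounds, is determined by the adversary and $m$, and hence by
        the global state.
\end{description}

We fix $\gamma$ throughout. A \emph{protocol} $P$ assigns an available action to
each local state of each agent. By C3, it generates exactly one \emph{run} $r$
from each initial global state. We write $r(m)$ for the global state at the
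\emph{point} $(r,m)$, $r_i(m)$ for the local state of $i$ there, and $r[0..m]$
for the sequence $r(0),\dots,r(m)$. The runs of $P$ form the system $\I_P$. The
formula $K_i\theta$ holds at a point $(r,m)$ of $\I_P$ if $\theta$ holds at all
points $(r',m')$ of $\I_P$ with $r'_i(m')=r_i(m)$.

The formula $\going_i$ says that $\front_i$ holds now and fails at the next
time. By C2, it holds exactly when $i$ performs $\go$. Let $\GO(r,m)$ be the set
of agents going at $(r,m)$. An \emph{intersection protocol} is a protocol whose
runs meet three requirements.
\begin{itemize}
  \item \textbf{Validity:} every going agent is a front agent.
  \item \textbf{Safety:} distinct agents going at the same point have compatible
        moves.
  \item \textbf{Liveness:} every front agent eventually goes.
\end{itemize}

\section{Lexicographic optimality}\label{sec:opt}

Runs of two protocols \emph{correspond} if they have the same initial global
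state. Correspondence is a bijection between the runs of the two protocols.

\begin{definition}[lexicographic domination and optimality]
  $Q$ \emph{lexicographically dominates} $P$ if, for all corresponding runs $r$
  of $P$ and $r'$ of $Q$, we have $\GO(r,m)\subsetneq\GO(r',m)$ at the first
  time $m$, if there is one, at which these sets differ. The domination is
  \emph{strict} if $P$ does not also lexicographically dominate $Q$. A protocol
  is \emph{lexicographically optimal} if no intersection protocol strictly
  lexicographically dominates it.
\end{definition}

The set of going agents determines everyone's action, and can be read off from
two successive global states. So corresponding runs satisfy $r[0..m]=r'[0..m]$
iff $\GO(r,t)=\GO(r',t)$ for all $t<m$. Hence $Q$ lexicographically dominates
$P$ iff, for all corresponding runs $r$ of $P$ and $r'$ of $Q$ and all $m$,
\begin{equation}\label{eq:dom}
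  r[0..m]=r'[0..m] \quad\text{implies}\quad \GO(r,m)\subseteq\GO(r',m).
\end{equation}

\section{Policies and knowledge-based programs}\label{sec:programs}

An \emph{intersection policy} $\sigma$ maps each history to a set of permitted
moves. It is \emph{conflict-free} if distinct moves permitted at the same
history are compatible. It is \emph{fair} if, for every adversary, every move is
permitted at infinitely many times. We also fix a function $\lead$ from
histories to $\Lin$. In formulas, $\sigma$ and $\lead$ stand for their values at
the current history. The context $\gamma$ is
\begin{itemize}
  \item \emph{synchronous} if, in every system $\I_P$, $r_i(m)=r'_i(m')$ implies
        $m=m'$;
  \item \emph{$\lead$-aware} if $\lead=\ell\Rightarrow K_i(\lead=\ell)$ holds
        throughout every $\I_P$, for all $i$ and $\ell$;
  \item \emph{$\sigma$-aware} if
        $((\ell,\ell')\in\sigma\land\lane_i=\ell)\Rightarrow
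        K_i((\ell,\ell')\in\sigma)$ holds throughout every $\I_P$, for all $i$
        and all moves $(\ell,\ell')$.
\end{itemize}

Let $[\lead,\ell)$ consist of the lanes $\lead,\lead+1,\dots,\ell-1$ modulo $k$;
it is empty if $\ell=\lead$. Let $V_i$ say that $\move_i\notin\sigma$ and that
$\move_i$ is compatible with $\move_j$ for every going agent $j$ such that
either
\begin{enumerate}
  \item[(i)] $\move_j\in\sigma$, or
  \item[(ii)] $\move_j\notin\sigma$ and $\lane_j\in[\lead,\lane_i)$.
\end{enumerate}
Define
\[
  \varphi_i=\front_i\land(\move_i\in\sigma\lor V_i),
  \qquad
  \psi_i=\front_i\land\move_i\in\sigma .
\]
The two programs of \cite{AHM24} instruct each agent $i$ as follows:
\begin{align*}
  \kbp_i:\quad
   & \textbf{if } K_i\varphi_i \textbf{ then } \go \textbf{ else } \noop, \\
  \kbp^\sigma_i:\quad
   & \textbf{if } K_i\psi_i \textbf{ then } \go \textbf{ else } \noop.
\end{align*}
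A protocol $P$ \emph{implements} such a program if, at every point of $\I_P$,
each agent performs $\go$ iff its test holds there. An implementation is
\emph{behaviorally unique} if every other implementation has the same runs, and
so takes the same actions in all reachable local states.

\begin{theorem}[Alpturer, Halpern, and van der Meyden]\label{thm:main}
  Let $\sigma$ be a conflict-free policy, and let $\gamma$ be a synchronous,
  $\lead$-aware, and $\sigma$-aware intersection context. Then $\kbp$ and
  $\kbp^\sigma$ have behaviorally unique implementations $P$ and $P^\sigma$ in
  $\gamma$, and the following hold.
  \begin{enumerate}
    \item[(a)] $P$ satisfies validity and safety.
    \item[(b)] $P$ is lexicographically optimal. Indeed, every safe protocol
          that lexicographically dominates $P$ has the same runs as $P$.
    \item[(c)] $P$ lexicographically dominates $P^\sigma$.
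    \item[(d)] If $\sigma$ is fair, then $P$ satisfies liveness.
  \end{enumerate}
\end{theorem}

\section{Implementations as fixed points}\label{sec:fix}

All statements in this section are made under the hypotheses of
Theorem~\ref{thm:main}: $\sigma$ is conflict-free, and $\gamma$ is synchronous,
$\lead$-aware, and $\sigma$-aware.

\subsection{Ranking the decisions}

A \emph{view} is a pair $(i,s)$, where $s$ is a local state of agent $i$ in
which $\front_i$ holds. It \emph{occurs} at $(r,m)$ if $r_i(m)=s$. By C1 and C2,
we may identify a protocol with the set of views at which it performs $\go$, and
every set of views is a protocol.

\begin{definition}[turn and rank]
  The \emph{turn} of a front agent $i$ at a point $(r,m)$ is
  \[
    \turn_i=
    \begin{cases}
      0                          & \text{if }\move_i\in\sigma, \\
      1+((\lane_i-\lead)\bmod k) & \text{otherwise.}
    \end{cases}
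  \]
  The \emph{rank} of this occurrence of $i$'s view is $(k+1)m+\turn_i$.
\end{definition}

Intuitively, we divide each round into turns $0,\dots,k$ and number all turns
consecutively. By C1 and C4, turns and ranks are determined by the global state.
The hypotheses of this section enter the argument only through the next lemma.

\begin{lemmarep}\label{lem:turn}
  The following hold in $\I_P$, for every protocol $P$.
  \begin{enumerate}
    \item[(a)] $\varphi_i$ holds iff $i$ is a front agent whose move is
          compatible with that of every going agent of smaller turn.
    \item[(b)] Distinct front agents with the same turn at a point have
          compatible moves.
    \item[(c)] All occurrences of a view have the same time and turn, and hence
          the same rank.
  \end{enumerate}
\end{lemmarep}
\begin{proof}
  (a) Both sides require $\front_i$. If $\turn_i=0$, both are true. Otherwise
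  $\varphi_i$ reduces to $V_i$, whose clauses (i) and (ii) describe the going
  agents with $\turn_j=0$ and with $0<\turn_j<\turn_i$, respectively.

  (b) The agents are in different lanes, so their common turn must be $0$. Both
  moves are then permitted by $\sigma$, which is conflict-free.

  (c) Two occurrences of a view have the same time by synchrony, the same move
  by C1, and the same value of $\lead$ by $\lead$-awareness. By
  $\sigma$-awareness, if the move is permitted at either occurrence, it is
  permitted at the other.
\end{proof}

Let $D(P)$ be the set of views that occur in $\I_P$, and let $D_n(P)$ consist of
those whose rank in $\I_P$ is less than $n$. Thus $D_0(P)=\emptyset$ and
$D(P)=\bigcup_n D_n(P)$. (We do not assume that a view has the same rank under
different protocols.) Two protocols \emph{agree on} a set of views if they have
the same intersection with it. For $\theta\in\{\varphi,\psi\}$, define the
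protocol
\[
  F_\theta(P)=\{(i,s)\in D(P) : \theta_i
  \text{ holds at every occurrence of $(i,s)$ in $\I_P$}\}.
\]
These are the views at which $K_i\theta_i$ holds in $\I_P$. Since $\theta_i$
implies $\front_i$, a protocol $P$ implements the program with tests
$K_i\theta_i$ iff $P$ and $F_\theta(P)$ agree on $D(P)$.

We now show that the decisions of rank below $n$ settle the tests of rank $n$.

\begin{lemmarep}\label{lem:causal}
  Suppose that protocols $P$ and $Q$ agree on $D_n(P)$, and let
  $m=\lfloor n/(k+1)\rfloor$. Then
  \begin{enumerate}
    \item[(a)] $r[0..m]=r'[0..m]$ for all corresponding runs $r$ of $P$ and $r'$
          of $Q$;
    \item[(b)] $D_{n'}(P)=D_{n'}(Q)$ for all $n'\le n+1$;
    \item[(c)] $F_\theta(P)$ and $F_\theta(Q)$ agree on $D_{n+1}(P)$, for
          $\theta\in\{\varphi,\psi\}$.
  \end{enumerate}
\end{lemmarep}
\begin{proof}
  (a) We have $r(0)=r'(0)$. Suppose that $r(t)=r'(t)$ with $t<m$. The views
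  occurring at $(r,t)$ have rank at most $(k+1)t+k<n$. So the same agents go in
  both runs, and $r(t+1)=r'(t+1)$.

  (b) An occurrence of rank at most $n$ has time at most $m$. By (a), passing to
  the corresponding run is therefore a bijection between the occurrences of rank
  at most $n$ in $\I_P$ and in $\I_Q$. It preserves the global state, and hence
  the view and the rank.

  (c) Let $(i,s)\in D_{n+1}(P)=D_{n+1}(Q)$. By Lemma~\ref{lem:turn}(c), all its
  occurrences in either system have rank at most $n$, so the bijection pairs
  them all. At paired occurrences the global state is the same. The same agents
  of turn smaller than $\turn_i$ go, because their views lie in $D_n(P)$. These
  data determine the truth of $\varphi_i$, by Lemma~\ref{lem:turn}(a), and the
  global state alone determines that of $\psi_i$. So $\theta_i$ holds at all
  occurrences of $(i,s)$ in $\I_P$ iff it does in $\I_Q$.
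\end{proof}

\subsection{Existence and uniqueness}

Each application of $F_\theta$ settles one more rank, so an implementation can
be found by iteration.

\begin{propositionrep}\label{prop:fix}
  Each of $\kbp$ and $\kbp^\sigma$ has a behaviorally unique implementation.
\end{propositionrep}
\begin{proof}
  Let $F$ be $F_\varphi$ or $F_\psi$, according to the program.

  For uniqueness, suppose that implementations $P$ and $Q$ agree on $D_n(P)$, as
  they do for $n=0$. By Lemma~\ref{lem:causal}, the protocols $P$, $F(P)$,
  $F(Q)$, and $Q$ then all agree on $D_{n+1}(P)=D_{n+1}(Q)$. By induction, $P$
  and $Q$ agree on every $D_n(P)$, so they have the same runs by
  Lemma~\ref{lem:causal}(a).

  For existence, let $P^0=\emptyset$, $P^{n+1}=F(P^n)$, and $E_n=D_n(P^n)$. We
  claim that $P^n$ and $P^{n+1}$ agree on $E_n$. This is trivial for $n=0$. If
  it holds for $n$, then Lemma~\ref{lem:causal} shows that
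  \[
    E_n\subseteq D_{n+1}(P^n)=E_{n+1}
  \]
  and that $F(P^n)=P^{n+1}$ and $F(P^{n+1})=P^{n+2}$ agree on $E_{n+1}$. This
  proves the claim. Since the sets $E_n$ increase, $P^n,P^{n+1},P^{n+2},\dots$
  all agree on $E_n$.

  Let $P$ be the set of views that belong to $P^n$ for all sufficiently large
  $n$. Then $P$ agrees with both $P^n$ and $P^{n+1}$ on $E_n$. By
  Lemma~\ref{lem:causal} applied to $P^n$ and $P$, we have $D_n(P)=E_n$, and on
  this set $F(P)$ agrees with $F(P^n)=P^{n+1}$, hence with $P$. As $n$ is
  arbitrary, $P$ is an implementation.
\end{proof}

\subsection{Safety and optimality}

The operator that defines the implementations of $\kbp$ also describes all safe
protocols. Intuitively, a protocol is safe exactly when it sends an agent
through only if the test of $\kbp$ holds.

\begin{propositionrep}\label{prop:safe}
  A protocol $Q$ is safe iff $Q\cap D(Q)\subseteq F_\varphi(Q)$.
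\end{propositionrep}
\begin{proof}
  The inclusion says that $\varphi_i$ holds whenever an agent $i$ goes in
  $\I_Q$. By Lemma~\ref{lem:turn}(a) and the symmetry of compatibility, this
  says that agents going at the same point with different turns have compatible
  moves. By Lemma~\ref{lem:turn}(b), distinct agents with equal turns always
  have compatible moves.
\end{proof}

Theorem~\ref{thm:main} follows from these results. The main point is that a safe
protocol that lexicographically dominates $P$ has no first rank at which to
differ from $P$: domination prevents it from dropping a view, and safety
prevents it from adding one.

\begin{toappendix}
  \begin{proof}[Proof of Theorem~\ref{thm:main}]
    Proposition~\ref{prop:fix} provides the behaviorally unique implementations
    $P$ and $P^\sigma$.

    (a) Validity is part of the definition of $\going_i$. Safety follows from
    Proposition~\ref{prop:safe}, since $P$ agrees with $F_\varphi(P)$ on $D(P)$.

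    (b) Let $Q$ be safe and lexicographically dominate $P$. We show by induction
    that $P$ and $Q$ agree on $D_n(P)$, the case $n=0$ being trivial. Assume
    this for $n$, and let $v=(i,s)$ occur with rank $n$ at a point $(r,m)$ of
    $\I_P$. By Lemma~\ref{lem:causal}(a), the corresponding run $r'$ of $Q$ has
    $r'[0..m]=r[0..m]$, so $v$ also occurs at $(r',m)$.
    \begin{itemize}
      \item If $v\in P$, then $i\in\GO(r,m)\subseteq\GO(r',m)$ by
            \eqref{eq:dom}, so $v\in Q$.
      \item If $v\in Q$, then $v\in F_\varphi(Q)$ by
            Proposition~\ref{prop:safe}. Hence $v\in F_\varphi(P)$ by
            Lemma~\ref{lem:causal}(c), so $v\in P$.
    \end{itemize}
    This completes the induction. By Lemma~\ref{lem:causal}(a), $P$ and $Q$ have
    the same runs, so the domination is not strict.

    For the last two parts, note that \emph{in $\I_P$, agent $i$ goes whenever
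    $\psi_i$ holds}. Indeed, $\psi_i$ says that $i$ is a front agent of turn
    $0$. By Lemma~\ref{lem:turn}(c), its turn is then $0$ at every occurrence of
    its view, and by Lemma~\ref{lem:turn}(a), $\varphi_i$ holds at all of them.
    So the view is in $F_\varphi(P)$, and hence in $P$.

    (c) Let $r$ and $r'$ be runs of $P^\sigma$ and $P$, respectively, with
    $r[0..m]=r'[0..m]$. If $i\in\GO(r,m)$, then $\psi_i$ holds at $(r,m)$, and
    therefore at $(r',m)$, which has the same global state. So $i\in\GO(r',m)$.
    This is condition \eqref{eq:dom} for $P$ to lexicographically dominate
    $P^\sigma$.

    (d) A front agent $i$ that never goes stays at the front with the same move,
    by C2. If $\sigma$ is fair, this move is eventually permitted. Then $\psi_i$
    holds and $i$ goes, a contradiction.
  \end{proof}
\end{toappendix}

\section{Discussion}\label{sec:discussion}

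We have reproved the main theorem of \cite{AHM24} under its original hypotheses.
The model, the programs, and the theorem are due to its authors, as is the idea
of deciding first for the agents permitted by $\sigma$ and then for the others
in cyclic order. The saving has two sources. Lemma~\ref{lem:causal} compares
knowledge in two systems once, for arbitrary protocols, so this work is not
repeated for existence, uniqueness, and optimality.
Proposition~\ref{prop:safe} gives the safety of $P$ in one direction, and the
bound on every competitor of $P$ in the other.

The techniques that we combine have the following origins.
\begin{itemize}
  \item Fagin, Halpern, Moses, and Vardi \cite{FHMV,FHMV97} treat
        implementations as fixed points, and construct them by iteration when
        the tests depend only on the past. Knapp, M\"uhlberger, and Reus
        \cite{KMR23} give a recent account. Proposition~\ref{prop:fix} is this
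        argument with rank in place of time. More abstractly, it is the
        iteration in Banach's theorem, as used for strictly causal maps; see
        Matsikoudis and Lee \cite{ML13}, who also relate the fixed point to
        post-fixed points.
  \item The ``only if'' direction of Proposition~\ref{prop:safe} is an instance
        of the knowledge of preconditions principle
        \cite[Theorem~3.1]{Moses16}: if an action is determined by an agent's
        local state, the agent knows every necessary condition for that action
        whenever it performs it. The four-run argument of \cite{AHM24} uses the
        same reasoning implicitly.
  \item Deriving optimality from the knowledge that every correct protocol must
        have is familiar from work on consensus, both with full information
        \cite{CGM14} and with limited information exchange \cite{AHM23,vdM25}.
\end{itemize}

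The proof uses little about the cyclic order beyond Lemma~\ref{lem:turn}: each
agent knows its own rank, and agents that conflict have different ranks. It
would be interesting to know what can be guaranteed when agents are uncertain of
their rank, as they may be without synchrony.

\end{document}
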